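\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathsf I}
\newcommand{\ent}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Private Covariance Estimation Beyond Gaussians:\\ Log-Concave Shapes and the Exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
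Under approximate differential privacy, estimating the covariance of a $d$-dimensional Gaussian to small constant relative spectral error takes about $d^{3/2}$ samples (Narayanan, 2023). We determine how much of this lower bound survives when the data are an arbitrary invertible linear image of some other known distribution. For constant $\eps$ and inverse-polynomial $\delta\le\eps^2/d^2$, and up to logarithmic factors, we prove the following. \emph{Every} log-concave distribution requires $d^{4/3}$ samples. This exponent cannot be improved, because $d^{4/3}$ samples suffice for the uniform distribution on a cube. More generally, products of symmetric Beta distributions realize every exponent strictly between $1$ and $3/2$, and for them we also find the optimal dependence on the accuracy. Our estimators are not computationally efficient.

The lower bounds need neither a conjugate prior nor finite Fisher information. They use the entropy power inequality to turn a non-private bound on the volume of confidence sets into a stronger bound for private estimators. The upper bounds locate the faces of a parallelepiped from the few samples near each face.
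\end{abstract}

\section{Introduction}

To whiten a dataset, or to precondition a later computation on it, one needs a covariance estimate that is accurate in all directions at once. Without privacy this is inexpensive. For any log-concave distribution on $\R^d$, the sample covariance reaches constant relative accuracy in every direction after $O(d)$ samples~\cite{ALPT10}. When the samples describe people, one would also like the estimate to be differentially private.

\begin{defn}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $\PP(M(x)\in O)\le e^\eps\,\PP(M(x')\in O)+\delta$ for every event $O$ and all datasets $x,x'$ that differ in one record.
\end{defn}

For Gaussian data, the price of this requirement is known. Kamath, Mouzakis and Singhal~\cite{KMS22} proved that spectral error $\alpha$ costs $d^{3/2}/(\alpha\eps)$ samples when $\alpha=O(1/\sqrt d)$. Narayanan~\cite{Nar23} extended the bound to constant $\alpha$ by a Bayesian argument with an inverse Wishart prior. Portella and Harvey~\cite{PH24} removed logarithmic losses and allowed larger $\delta$. The algorithms of~\cite{KLSU19,BHS23} match the bound up to logarithmic factors.

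These lower bounds apply to any class of distributions that contains the Gaussians. However, they do not say whether the extra factor $\sqrt d$ is a cost of estimating a covariance, or a cost of the data being Gaussian. To separate the two, we fix the distribution up to a linear map.

\begin{defn}
A \emph{shape} is a distribution $\mathcal P$ on $\R^d$ with a density, mean zero, and covariance $\sigma^2\Id$ for some $\sigma>0$. An algorithm $M$ is \emph{$\alpha$-accurate for $\mathcal P$} if the following holds for every invertible matrix $A$. Given $X_i=AZ_i$ with $Z_1,\dots,Z_n$ i.i.d.\ from $\mathcal P$, with probability at least $2/3$,
\[(1-\alpha)\Sigma\preceq M(X)\preceq(1+\alpha)\Sigma,\qquad\text{where }\Sigma=\sigma^2AA^\top.\]
\end{defn}

The algorithm may depend on $\mathcal P$. The standard Gaussian shape gives the problem of~\cite{Nar23}. The uniform distribution on a cube gives samples from an unknown parallelepiped. Is there a polynomial cost of privacy for every reasonable shape, and is it always $\sqrt d$?

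\subsection{This work}

For log-concave shapes, we show that there is always a polynomial cost, and that it can be smaller than $\sqrt d$. In the informal statements, $d$ is sufficiently large, and tildes hide powers of $\log(d/(\alpha\delta))$.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:intro-lc}
Let $\alpha\le1/2$, $d^{-1/2}\le\eps\le1$ and $\delta\le\eps^2/d^2$. For every log-concave shape, an $\alpha$-accurate $(\eps,\delta)$-DP algorithm needs
\[n\ge\tilde\Omega\left(\frac d\alpha+\frac{d^{4/3}}{(\alpha\eps)^{2/3}}\right).\]
\end{theorem}

This includes the uniform distribution on any centered convex body, even when the algorithm knows the body up to a linear map. Such models have infinite Fisher information and no inverse Wishart posterior, so the arguments of~\cite{Nar23,PH24} do not apply to them. We know of no earlier superlinear lower bound for the cube.

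Our second result shows that the exponent $4/3$ is the right one. For $b>0$, let $\mathcal B_b$ be the shape whose coordinates are i.i.d.\ with density proportional to $(1-t^2)^{b-1}$ on $(-1,1)$. It is log-concave when $b\ge1$, and $\mathcal B_1$ is uniform on the cube.

\begin{theorem}[Informal, see Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:intro-beta}
Fix constants $b\in(0,2)$ and $\eps\in(0,1]$. For $\alpha\le1/2$ and $0<\delta\le\eps^2/d^2$, the sample complexity of $\alpha$-accurate $(\eps,\delta)$-DP estimation for $\mathcal B_b$, with no limit on running time, is
\[\tilde\Theta\left(\frac d{\alpha^b}+d\Big(\frac{\sqrt d}\alpha\Big)^{\frac{2b}{b+2}}\right).\]
For the cube, this is $\tilde\Theta(d/\alpha+d^{4/3}/\alpha^{2/3})$.
\end{theorem}

The best earlier upper bound that we know for these shapes is $\tilde O(d/\alpha^2+d^{3/2}/\alpha)$, which holds for all subgaussian distributions~\cite{BHS23}.

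\paragraph{Implications:}
Take $\eps$ constant, $\alpha$ a small constant, and $\delta\le\eps^2/d^2$ inverse polynomial in $d$. Then $\mathcal B_b$ has sample complexity $\tilde\Theta(d^{1+b/(b+2)})$. Every log-concave shape can be handled with $\tilde O(d^{3/2})$ samples (Corollary~\ref{cor:generic}), and the Gaussian needs that many. Hence the exponents that occur for log-concave shapes form exactly the interval $[4/3,3/2]$. Up to logarithmic factors, the cube is the easiest such shape and the Gaussian is the hardest. Without privacy, the exponent is $1$ for all of them.

Some assumption such as log-concavity is necessary in Theorem~\ref{thm:intro-lc}. Letting $b\to0$ shows that no lower bound $d^{1+c}$ with fixed $c>0$ holds for all shapes, even among those with independent bounded coordinates.

\paragraph{Limitations:}
Our bounds match for constant $\eps$ only. For the cube, the $d^{4/3}$ term scales as $\eps^{-2/3}$ in the lower bound and as $\eps^{-1}$ in the upper bound. Also, our lower bounds use accuracy for ill-conditioned $A$, as the definition above permits, whereas the Gaussian hard instances in~\cite{Nar23,PH24} are well conditioned.

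\subsection{Additional related work}

Most lower bounds for approximate DP use fingerprinting~\cite{BUV14} or the related score attack~\cite{CWZ23}. We instead bound the mutual information between the sample and the output from both sides. The closest work is that of Feldman, Lyu and Talwar~\cite{FLT26}, who take this route for Gaussian and Boolean means, selection and rank-one PCA, using strong data processing inequalities. Information upper bounds for DP go back to~\cite{MMPRTV10}, and Lemma~\ref{lem:info} is a variant of those in~\cite{MMPRTV10,FLT26}. Our information lower bound combines the classical Hunt--Stein averaging argument with the entropy power inequality.

The non-private rate $n^{-1/b}$ for one-dimensional densities with such endpoints is classical~\cite{IH81}. Lalanne, Garivier and Gribonval~\cite{LGG23} study the one-dimensional uniform model under privacy. Learning a parallelepiped without privacy was studied by Frieze, Jerrum and Kannan~\cite{FJK96}. Our last step from a stable estimator to a private one is standard. It combines propose-test-release~\cite{DL09}, stability under deletions~\cite{KL23,GKKMMZ23}, and the Gaussian sampling mechanism~\cite{AKTVZ23,BHS23}. The analysis of the stable estimator uses the leave-one-out method, as in~\cite{EBBLY13}.

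\subsection{Roadmap}

Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:prelim} lists the known results we use. Section~\ref{sec:lift} reduces private lower bounds to non-private ones. Section~\ref{sec:lower} applies this reduction to log-concave and Beta shapes. Section~\ref{sec:upper} gives the matching estimator. Three routine proofs are in Appendix~\ref{sec:omitted}.

\section{Proof Overview}\label{sec:overview}

\paragraph{From non-private to private lower bounds:}
Split the coordinates into two halves and consider the shears $(u,v)\mapsto(u,v+Bu)$. A spectral estimate of the covariance gives an estimate of $B$. The shears form a copy of the additive group $\R^D$ with $D\approx d^2/4$, so estimating $B$ is a translation problem, whatever the shape.

After averaging over translations, the error of any estimator has the form $\xi+\zeta$. Here $\xi$ is the error of one fixed equivariant estimator, and $\zeta$ is independent of $\xi$ given the invariant part of the sample. So the algorithm can hide $\xi$ only by adding noise to it. Suppose that $\xi$ has spread $\rho$ per coordinate, measured by entropy, and that the algorithm has error $r$ per coordinate. By the entropy power inequality, the output then carries about $D\rho^2/r^2$ nats of information about the sample. Privacy allows only $O(n\eps^2)$ nats. Therefore
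\[r\gtrsim\rho\cdot\frac d{\eps\sqrt n}.\]

\paragraph{Log-concave shapes:}
A suitable random shear of size $t$ keeps most of a convex body inside its dilation by $1+t$, and this dilation has volume larger by a factor of at most $e^{td}$. Each sample therefore reveals $O(td)$ nats about the shear. Locating the shear takes about $d^2$ nats, so shears of size $t\approx d/n$ cannot be resolved. Multiplying by $d/(\eps\sqrt n)$ gives $\alpha\gtrsim d^2/(\eps n^{3/2})$ up to logarithms, which is Theorem~\ref{thm:intro-lc}.

\paragraph{The estimator:}
For the cube, we fit each pair of opposite faces using mainly the samples within distance $h\approx d/n$ of them. There are about $d$ such samples, and deleting one moves the fitted normal vector by about $h/\sqrt d$. The gain comes from the fact that each sample is near only about $1+d^2/n$ faces. So a deletion moves the matrix of normals by about $h(1+d/\sqrt n)/\sqrt d$ in Frobenius norm. For $n\le d^2$ this is $(d/n)^{3/2}$, compared with $d/n$ for the sample covariance. Noise that hides such a change is larger by a factor $\sqrt d$ in spectral norm, which matches the lower bound.

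It remains to show that the fitted matrix is itself accurate in spectral norm. Bounding each row separately loses a factor $\sqrt d$. Instead, we show that the whole matrix is a Lipschitz function of underlying Gaussian variables, and apply Gaussian concentration.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $b$ when we discuss $\mathcal B_b$. We write $\ent$ for differential entropy and $\MI$ for mutual information. A Euclidean ball of radius $t\sqrt D$ in $\R^D$ has volume at most $(t\sqrt{2\pi e})^D$.

\paragraph{Information theory:}

\begin{fact}[Entropy power inequality, see \cite{CT06}]\label{fact:epi}
If $\xi,\zeta\in\R^D$ are independent and have bounded, compactly supported densities, then $e^{2\ent(\xi+\zeta)/D}\ge e^{2\ent(\xi)/D}+e^{2\ent(\zeta)/D}$.
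\end{fact}

The next lemma needs privacy only on average. It is proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:info}
Let $Z=(Z_1,\dots,Z_n)$ have independent entries, and let $Z^{(i)}$ be $Z$ with its $i$th entry resampled. Suppose that, given $Z=z$, the variable $Y$ has a density $p_z\le\Lambda$ with respect to a probability measure $\nu$. If $\delta>0$ and $\E\int(p_Z-e^\eps p_{Z^{(i)}})_+\,d\nu\le\delta$ for every $i$, then
\[\MI(Z;Y)\le n\big(4\eps^2+\delta+2\delta\log(1+\Lambda/\delta)\big).\]
\end{lemma}

\paragraph{Convex geometry:}
Marginals of log-concave densities are log-concave. We also use the following facts; see~\cite{AGM15} for the classical ones.

\begin{fact}\label{fact:lc}
Let $Z\in\R^k$ have a log-concave density $f$, mean zero and identity covariance. Then
\[(2\pi e)^{-k/2}\le f(0)\le\sup f\le C^k.\]
Moreover, $(\E\|Z\|_*^q)^{1/q}\le Cq\,\E\|Z\|_*$ for every norm $\|\cdot\|_*$ and every $q\ge1$.
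\end{fact}

The lower bound holds because $-\log f(0)\le\ent(Z)$ by Jensen's inequality. The upper bound is the slicing theorem of Klartag and Lehec~\cite{KL25}, which builds on a bound of Guan. The moment bound is Borell's lemma.

\begin{fact}\label{fact:ell}
For every symmetric convex body $K\subset\R^k$ there is a matrix $\Gamma$ such that, for a standard Gaussian vector $g$,
\[\E\|\Gamma g\|_K=1\qquad\text{and}\qquad|\det\Gamma|^{1/k}\ge c\vol(K)^{1/k}/\log(1+k).\]
\end{fact}

Indeed, the $MM^*$ estimate of Figiel, Tomczak-Jaegermann, Lewis and Pisier gives a linear image $K'=\Gamma^{-1}K$ with $\E\|g\|_{K'}=1$ and $\E\sup_{y\in K'}\ip gy\le Ck\log(1+k)$. Urysohn's inequality then gives $\vol(K')^{1/k}\le C\log(1+k)$.

\paragraph{Concentration bounds:}

\begin{fact}\label{fact:conc}
For $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}[label=(\alph*)]
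\item \cite[Theorem 4.6.1]{Ver18} Let $z$ be an $s\times d$ matrix of i.i.d.\ centered entries with variance $\sigma^2$, either standard Gaussian or supported on $[-1,1]$. Then $\big|\|zw\|-\sigma\sqrt s\big|\le C_\sigma(\sqrt d+\sqrt t)$ for all unit vectors $w$.
\item \cite[Section 5]{BBL05} In a class of sets of VC dimension $v$, every set of probability $q\ge C(v\log n+t)/n$ contains at least $qn/2$ out of $n\ge3$ i.i.d.\ points.
\item \cite{Pin94} If independent centered vectors satisfy $\|y_i\|\le a$ and $\sum_i\E\|y_i\|^2\le v$, then $\|\sum_iy_i\|\le C(\sqrt{vt}+at)$.
\end{enumerate}
\end{fact}

Finally, a unit direction far from the coordinate axes has range visibly larger than $[-1,1]$ under $\mathcal B_b$. The proof is in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:axes}
For all $b>0$ and $\theta\in(0,1)$ there is $\eta'>0$, independent of $d$, with the following property. If a unit vector $u$ is at distance at least $\theta$ from every $\pm e_j$, then $\PP_{Z\sim\mathcal B_b}(\ip uZ>1+\eta')\ge\eta'$.
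\end{lemma}

\section{Lower Bound for an Arbitrary Shape}\label{sec:lift}

\subsection{Setup and assumptions}

Let $d_1=\lfloor d/2\rfloor$, $d_2=\lceil d/2\rceil$ and $D=d_1d_2$. We identify $d_2\times d_1$ matrices with $\R^D$. A matrix $B$ acts on $\R^{d_1}\times\R^{d_2}$ by $B\cdot(u,v)=(u,v+Bu)$, and on datasets record by record. Let $\mathcal P_B$ be the image of the shape $\mathcal P$ under this map.

\begin{defn}
The shape $\mathcal P$ is \emph{$\rho$-uncertain at sample size $n$} if every measurable confidence set $x\mapsto\mathcal C(x)\subset\R^D$ with $\vol(\mathcal C(x))\le\rho^D$ for all $x$ satisfies $\inf_B\PP_{X\sim\mathcal P_B^n}(B\in\mathcal C(X))\le1/10$.
\end{defn}

This notion does not involve privacy. The goal of this section is the following theorem.

\begin{theorem}\label{thm:lift}
Let $n\ge d$, $0<\alpha\le1/2$, $d^{-1/2}\le\eps\le1$ and $\delta\le\eps^2/d^2$. Suppose that $\mathcal P$ is $\rho$-uncertain at sample size $n$, and that some $(\eps,\delta)$-DP algorithm on $n$ samples is $\alpha$-accurate for $\mathcal P$. Then
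\[\alpha\ge c\,\rho\sqrt d\cdot\max\left(1,\frac d{\eps\sqrt n}\right).\]
\end{theorem}

We assume its hypotheses for the rest of the section.

\paragraph{Reduction to estimating the shear:}
Let $A_B=\left(\begin{smallmatrix}\Id&0\\B&\Id\end{smallmatrix}\right)$. On samples from $\mathcal P_B$, an accurate output has the form $\hat\Sigma=\sigma^2A_B(\Id+E)A_B^\top$ with $\|E\|_{op}\le\alpha$. In block notation,
\[\hat\Sigma_{21}\hat\Sigma_{11}^{-1}=B+E_{21}(\Id+E_{11})^{-1},\]
and the last term has spectral norm at most $2\alpha$. Put $r=2\alpha/\sqrt{d_2}$ and $R=r\sqrt D=2\alpha\sqrt{d_1}$. By post-processing, we obtain an $(\eps,\delta)$-DP algorithm $M$ with values in $\R^D$ such that
\begin{equation}\label{eq:acc}
\PP_{X\sim\mathcal P_B^n}\big(\|M(X)-B\|_F\le R\big)\ge2/3\qquad\text{for every }B.
\end{equation}

\paragraph{Decomposing the error:}
For a dataset $x=(u_i,v_i)_{i\le n}$, define
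\[T(x)=[v_1\cdots v_{d_1}]\,[u_1\cdots u_{d_1}]^{-1}\qquad\text{and}\qquad S(x)=(-T(x))\cdot x.\]
These are defined almost surely, and they satisfy $T(B\cdot x)=T(x)+B$ and $S(B\cdot x)=S(x)$. Draw $Z\sim\mathcal P^n$, and write $\xi=T(Z)$ and $S=S(Z)$, so that $Z=\xi\cdot S$. For fixed $u_1,\dots,u_n$, the map from $(v_i)_i$ to $T$ and the residuals $(v_i-Tu_i)_{i>d_1}$ is a linear bijection. Hence $\xi$ has a conditional density $\pi(\cdot\mid S)$.

The confidence set $\{B:\pi(T(x)-B\mid S(x))>\rho^{-D}\}$ has volume at most $\rho^D$, and its coverage is the same for all $B$. Since $\mathcal P$ is $\rho$-uncertain,
\begin{equation}\label{eq:spread}
\PP\big(\pi(\xi\mid S)>\rho^{-D}\big)\le0.1.
\end{equation}

Independently of $Z$ and of each other, draw $\Theta$ uniformly from a large cube in $\R^D$ and $N$ uniformly from $[-r,r]^D$. Let $\tau(Z)$ be the total variation distance between the laws of $\Theta$ and $\Theta-\xi$, given $Z$. By dominated convergence, we can take the cube so large that $\E\tau(Z)\le\min(0.01,\eps^2/(4d^2))$. Define
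\[\zeta=M(\Theta\cdot S)-\Theta+N.\]
Given $S$, the vectors $\xi$ and $\zeta$ are independent. Also,
\[\xi+\zeta=M\big((\Theta-\xi)\cdot Z\big)-(\Theta-\xi)+N.\]
So, given $Z$, the law of $\xi+\zeta$ is within total variation distance $\tau(Z)$ of the law of
\[E^\circ=M(\Theta\cdot Z)-\Theta+N.\]
Together with \eqref{eq:acc} and $\|N\|_F\le R$, this gives
\begin{equation}\label{eq:success}
\PP(\|\xi+\zeta\|_F\le2R)\ge0.65.
\end{equation}
Let $Y=\xi+\zeta$ if $\|\xi+\zeta\|_F\le6R$, and let $Y=\bot$ otherwise. We now bound $\MI(Z;Y)$ from above and from below.

\subsection{Upper bound on the information}

\begin{lemma}\label{lem:info-upper}
We have $\MI(Z;Y)\le Cn\eps^2$.
\end{lemma}

\begin{proof}
Let $\nu$ put mass $1/2$ on $\bot$ and mass $1/2$ uniformly on the ball of radius $6R$. Because of the summand $N$, the Lebesgue density of $\xi+\zeta$ given $Z$ is at most $(2r)^{-D}$. So the $\nu$-density $p_Z$ of $Y$ is at most $\Lambda=2\cdot13^D$.

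The map $Z\mapsto E^\circ$ is $(\eps,\delta)$-DP, because $\Theta$ is independent of $Z$ and acts record by record. Therefore
\[\E\int(p_Z-e^\eps p_{Z^{(i)}})_+\,d\nu\le\delta+(1+e^\eps)\,\E\tau(Z)\le\delta':=2\eps^2/d^2.\]
Since $1/\delta'\le d^3$, we have $\log(1+\Lambda/\delta')\le Cd^2$. Now apply Lemma~\ref{lem:info} with $\delta'$.
\end{proof}

\subsection{Lower bound on the information}

\begin{lemma}\label{lem:info-lower}
We have $\rho\le90r$ and $\MI(Z;Y)\ge cD\rho^2/r^2-\log2$.
\end{lemma}

\begin{proof}
Let $\zeta'$ be a copy of $\zeta$ that is independent of $(\xi,\zeta)$ given $S$, and put $S^+=(S,\zeta')$. Consider the events
\[\mathcal E_1=\big\{\|\xi+\zeta'\|_F\le2R,\ \pi(\xi\mid S)\le\rho^{-D}\big\},\qquad\mathcal E_2=\big\{\|\zeta-\zeta'\|_F\le4R\big\},\qquad\mathcal E=\mathcal E_1\cap\mathcal E_2.\]
If $\mathcal E_1$ holds and $\|\xi+\zeta\|_F\le2R$, then $\mathcal E_2$ holds. So \eqref{eq:spread} and \eqref{eq:success} give $\PP(\mathcal E)\ge1-0.35-0.35-0.1=0.2$. On $\mathcal E$ we have $Y=\xi+\zeta$. Call a value $s$ of $S^+$ \emph{typical} if $\PP(\mathcal E\mid S^+=s)\ge0.1$. The probability that $\mathcal E$ holds and $S^+$ is typical is at least $0.1$.

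Condition on a typical value of $S^+$ and on $\mathcal E$. Then $\xi$ and $\zeta$ remain independent, since $\mathcal E_1$ constrains only $\xi$ and $\mathcal E_2$ constrains only $\zeta$. The vector $\xi$ has density at most $10\rho^{-D}$ and lies in a ball of radius $2R$. The vector $\zeta$ has a bounded density and lies in a ball of radius $4R$. Under this conditioning, therefore,
\[\rho/10\le e^{\ent(\xi)/D}\le9r\qquad\text{and}\qquad e^{\ent(\zeta)/D}\le17r.\]
This proves $\rho\le90r$. Under the same conditioning, Fact~\ref{fact:epi} gives
\[\MI(\xi;\xi+\zeta)=\ent(\xi+\zeta)-\ent(\zeta)\ge\frac D2\log\left(1+\frac{\rho^2}{(170r)^2}\right)\ge\frac D4\cdot\frac{\rho^2}{(170r)^2}.\]
Conditioning on the single bit $\one_{\mathcal E}$ increases a mutual information by at most $\log2$. Hence
\[\MI(Z;Y)\ge\MI(\xi;Y\mid S)=\MI(\xi;Y\mid S^+)\ge\MI(\xi;Y\mid S^+,\one_{\mathcal E})-\log2\ge\frac D{40}\cdot\frac{\rho^2}{(170r)^2}-\log2.\qedhere\]
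\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Since $n\eps^2\ge1$, Lemmas~\ref{lem:info-upper} and~\ref{lem:info-lower} give $D\rho^2/r^2\le Cn\eps^2$ as well as $\rho\le90r$. Substituting $r=2\alpha/\sqrt{d_2}$ and $D\ge d^2/5$ completes the proof.
\end{proof}

\section{Lower Bounds for Log-Concave and Beta Shapes}\label{sec:lower}

We now prove Theorem~\ref{thm:intro-lc} and the lower bound in Theorem~\ref{thm:intro-beta}, in the following form.

\begin{theorem}\label{thm:lower}
Let $n\ge d$, $0<\alpha\le1/2$, $d^{-1/2}\le\eps\le1$ and $\delta\le\eps^2/d^2$. Suppose that some $(\eps,\delta)$-DP algorithm on $n$ samples is $\alpha$-accurate for $\mathcal P$. Then
\[\alpha\ge c\max\left(1,\frac d{\eps\sqrt n}\right)\cdot\begin{cases}d/(n\log^3n)&\text{if $\mathcal P$ is log-concave},\\(d/n)^{1/b}&\text{if $\mathcal P=\mathcal B_b$ with $0<b<2$}.\end{cases}\]
\end{theorem}

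Solving for $n$ gives the bounds in the introduction. The assumption $n\ge d$ is harmless for large $d$: an algorithm can ignore extra samples, and the theorem rules out $n=d$.

By Theorem~\ref{thm:lift}, we only need to show that these shapes are sufficiently uncertain. We use a volume form of Fano's inequality, as in~\cite{DW13}.

\begin{lemma}\label{lem:fano}
Let $G\in\R^D$ be a random matrix with density at most $s^{-D}$. If some distribution $\mathcal Q$ on $\R^d$ satisfies $\E\KL(\mathcal P_G\|\mathcal Q)\le aD/n$, then $\mathcal P$ is $\rho$-uncertain at sample size $n$ for $\rho=e^{-10(a+1)}s$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ have volume at most $\rho^D$, and let $\beta=\PP(G\in\mathcal C(X))$ for $X\sim\mathcal P_G^n$. If instead $X\sim\mathcal Q^n$ independently of $G$, the same event has probability at most $(\rho/s)^D$. The divergence between these two joint laws is at most $aD$. By data processing, $\beta\cdot10(a+1)D\le aD+\log2$, so $\beta\le1/10$.
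\end{proof}

Below, $G_0$ is a $d_2\times d_1$ standard Gaussian matrix, and $Z=(U,V)\sim\mathcal P$ is a single record independent of $G_0$. As a check, the Gaussian shape has $\KL(\mathcal P_B\|\mathcal P_0)=\|B\|_F^2/2$. Taking $G=G_0/\sqrt n$ gives $\rho=c/\sqrt n$, and Theorem~\ref{thm:lift} recovers the known bound $n\ge c(d/\alpha^2+d^{3/2}/(\alpha\eps))$.

\begin{lemma}\label{lem:lc}
For $n\ge d$, every log-concave shape is $\rho$-uncertain with $\rho=c\sqrt d/(n\log^3n)$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and let $f$ be the log-concave density.

\emph{A large set of admissible displacements.} Let $f_0(v)=f(0,v)$ and $\mu=\int f_0$. Fact~\ref{fact:lc}, applied to $U$, gives $\mu\ge c^d$. Log-concavity gives $\sqrt{f_0(0)f_0(v)}\le f_0(v/2)$, and hence $\int\sqrt{f_0(0)f_0}\le2^{d_2}\mu$. Outside the convex set $K_0=\{f_0\ge16^{-d}f_0(0)\}$ we have $f_0\le4^{-d}\sqrt{f_0(0)f_0}$. So $K_0$ carries at least half of the integral of $f_0$, and $\vol(K_0)\ge\mu/(2\sup f)\ge c^d$.

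The function $v_0\mapsto\vol(K_0\cap(2v_0-K_0))$ vanishes outside $K_0$ and has integral $2^{-d_2}\vol(K_0)^2$. So for some $v_0$, the bounded symmetric convex set $K=(K_0-v_0)\cap(v_0-K_0)$ has volume at least $2^{-d_2}\vol(K_0)$. By Fact~\ref{fact:lc},
\begin{equation}\label{eq:level}
f(0,v_0+y)\ge e^{-Cd}\sup f\qquad\text{whenever }\|y\|_K<1.
\end{equation}

\emph{The prior.} Take $\Gamma$ from Fact~\ref{fact:ell} for $K$, so that $|\det\Gamma|^{1/d_2}\ge c/\log d$. Let $G=t\,\Gamma G_0/\sqrt{d_1}$, where $t=c'd/(n\log^2n)$ for a small constant $c'$. Its density is at most $s^{-D}$ for some $s\ge c\sqrt d/(n\log^3n)$.

Let $J=\lfloor(n/d)\|GU\|_K\rfloor$. The vector $GU$ has the law of $t(\|U\|/\sqrt{d_1})\,\Gamma g$, with $g$ standard Gaussian and independent of $U$. We apply the moment bound of Fact~\ref{fact:lc} to both $U$ and $g$, with $q=2\log n$. For small enough $c'$,
\[\E J\le\E\big[\big((n/d)\|GU\|_K\big)^q\big]\le(Cq^2tn/d)^q\le n^{-2}.\]
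The geometric distribution maximizes entropy for a given mean, so the Shannon entropy of $J$ is at most $C/n$.

\emph{The reference distribution.} The convexity step here follows Cover and Zhang~\cite{CZ94}. For $j\ge0$, let $\lambda_j=(j+1)d/n$, and define the probability density
\[q_j(x)=(1+\lambda_j)^{-d}f\left(\frac{x+\lambda_j(0,v_0)}{1+\lambda_j}\right).\]
Let $\mathcal Q$ have density $\sum_j\PP(J=j)q_j$. Put $X=G\cdot Z$, $\lambda=\lambda_J$ and $y=GU/\lambda$, so that $\|y\|_K<1$. By log-concavity and \eqref{eq:level},
\[q_J(X)\ge(1+\lambda)^{-d}f(Z)^{\frac1{1+\lambda}}f(0,v_0+y)^{\frac\lambda{1+\lambda}}\ge e^{-Cd\lambda}f(Z).\]
A shear preserves volume, so the density of $\mathcal P_G$ at $X$ is $f(Z)$. Thus $\E\KL(\mathcal P_G\|\mathcal Q)$ is at most $Cd\,\E\lambda_J$ plus the entropy of $J$, which is at most $CD/n$ in total. Lemma~\ref{lem:fano} finishes the proof.
\end{proof}

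\begin{lemma}\label{lem:beta}
For $n\ge d$ and $0<b<2$, the shape $\mathcal B_b$ is $\rho$-uncertain with $\rho=c(d/n)^{1/b}/\sqrt d$.
\end{lemma}

\begin{proof}
Let $V_1$ be one coordinate, with density $f_b(x)=c_b(1-x^2)^{b-1}$. Then $\PP(1-|V_1|\le y)\le Cy^b$ for all $y>0$. Put $t=(d_1/n)^{1/b}$ and
\[\chi(x)=(b-1)\log\max(1-x^2,t)-(|x|-1)_+/t.\]
Let $q$ be the probability density proportional to $e^\chi$. Since $\int c_be^\chi\le1+Ct^b$,
\[\E\log\frac{f_b(V_1)}{q(V_1)}\le Ct^b+\E\Big(\log\frac t{1-V_1^2}\Big)_+\le Ct^b.\]

Fix a shift $a\in\R$ and put $y=2(|a|+t)$. The function $\chi$ is even and $(3/t)$-Lipschitz. So $\E\chi'(V_1)=0$, and the remainder $|\chi(V_1+a)-\chi(V_1)-a\chi'(V_1)|$ is at most $6|a|/t$. When $1-|V_1|>y$, Taylor's theorem bounds it by $Ca^2/(1-|V_1|)^2$. As $b<2$, the expected remainder is at most $C(|a|/t)y^b+Ca^2y^{b-2}$. Therefore
\[\KL(V_1+a\,\|\,q)=\E\log\frac{f_b(V_1)}{q(V_1+a)}\le Ct^b(1+|a|/t)^3.\]

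Take $G=tG_0/\sqrt{d_1}$, and let $\mathcal Q$ be the product of the law of $U$ and $d_2$ copies of $q$. Given $U$, each coordinate of $GU$ is a centered Gaussian of variance at most $t^2$. Hence $\E\KL(\mathcal P_G\|\mathcal Q)\le Cd_2t^b=CD/n$. Apply Lemma~\ref{lem:fano} with $s=t/\sqrt{d_1}$.
\end{proof}

Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:lift} and Lemmas~\ref{lem:lc} and~\ref{lem:beta}.

\section{Matching Upper Bound for Beta Shapes}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $b\in(0,2)$. For $\alpha,\delta\in(0,1/2]$ and $\eps\in(0,1]$, there is an $(\eps,\delta)$-DP algorithm that is $\alpha$-accurate for $\mathcal B_b$ and uses at most
\[\frac C\eps\left(\frac d{\alpha^b}+d\Big(\frac{\sqrt d}\alpha\Big)^{\frac{2b}{b+2}}\right)\log^C\frac d{\alpha\delta}\]
samples.
\end{theorem}

It suffices to treat $\eps=1$, because running a $(1,\delta)$-DP algorithm on $n$ records chosen at random from $\lceil2n/\eps\rceil$ is $(\eps,\delta)$-DP~\cite{BBG18}.

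\subsection{From stability to privacy}

Let $m=\lceil8\log(1/\delta)\rceil+40$, assume $n>m$, and call $I\subset[n]$ \emph{large} if $|I|\ge n-m$. On positive definite matrices we use the metric $\dist(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$. It is invariant under inversion and under $P\mapsto APA^\top$. It is at most $C\|P-Q\|_F$ when both spectra lie in $[1/2,2]$. The following lemma is proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:wrap}
For each large $I$, let $\Sigma_I(x)$ be a positive definite matrix, possibly undefined, that depends measurably on $(x_i)_{i\in I}$ only. For a small constant $c$, put $\Delta=c\alpha/(\sqrt d\log(1/\delta))$. There is a $(1,\delta)$-DP algorithm with the following guarantee. If all $\Sigma_I(x)$ are defined and pairwise within distance $\Delta$, then with probability at least $0.98$ its output lies between $(1-\alpha/4)\Sigma_{[n]}(x)$ and $(1+\alpha/4)\Sigma_{[n]}(x)$.
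\end{lemma}

Applied to the sample covariance, this gives the usual rate, which is that of~\cite{BHS23} for subgaussian data.

\begin{corollary}\label{cor:generic}
Every log-concave shape has an $\alpha$-accurate $(1,\delta)$-DP algorithm with $\tilde O(d/\alpha^2+d^{3/2}/\alpha)$ samples.
\end{corollary}

\begin{proof}
Use $\Sigma_I=\frac1n\sum_{i\in I}x_ix_i^\top$. By equivariance we may assume $\Sigma=\Id$. With probability at least $0.9$, Fact~\ref{fact:lc} gives $\max_i\|x_i\|^2\le Cd\log^2n$, and Rudelson's inequality~\cite{Rud99} gives $\|\Sigma_{[n]}-\Id\|_{op}\le C\sqrt{d\log^3n/n}\le\alpha/4$. Then the pairwise distances are at most $Cmd\log^2n/n\le\Delta$.
\end{proof}

\subsection{Setup and the estimator}

Let $V$ now denote one coordinate of $\mathcal B_b$, and let $\sigma^2=\E V^2$. We use constants $c_0,c_1\le1$, which depend only on $b$ and are fixed in Lemma~\ref{lem:good}. Put $\theta=c_0c_1/30$. Choose $\eta\le\theta/2$ with $\frac{1+\eta}{1-\eta}\le1+\eta'$, where $\eta'$ comes from Lemma~\ref{lem:axes}. Then choose a large constant $C_0$, and finally a small constant $c_*$. Until the last step of the proof, the unnamed constants $c,C$ do not depend on $C_0$ or $c_*$.

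Define $L$, $p$, $h$ and $\omega$ by
\[L=m\log n,\qquad p=\frac{C_0dL^2}n,\qquad\PP(|V|>1-h)=p,\qquad\omega=h\Big(1+\frac d{\sqrt n}\Big).\]
We assume that $n$ is large enough that
\begin{equation}\label{eq:n}
p<1\qquad\text{and}\qquad\omega\log(n/\delta)\le c_*\alpha.
\end{equation}
In particular, $h$ is as small as we need. We have $ch^b\le p\le Ch^b$, so $\log(1/h)\le C\log n$. Since $pn\ge dL^2$, we also have
\begin{equation}\label{eq:omega}
h\sqrt{\frac{pd+L}{pn}}\le h\sqrt{\frac dn+\frac1d}\le\frac\omega{\sqrt d}.
\end{equation}

Let $\varphi(t)=\frac12(|t|-1+h)_+^2$ and $\lambda=\E[V\varphi'(V)]/\sigma^2$, so that $0\le\lambda\sigma^2\le hp$. For a dataset $x$ and a large set $I$, define
\[\|w\|_I^2=\frac1{\sigma^2n}\sum_{i\in I}\ip w{x_i}^2\qquad\text{and}\qquad\Psi_I(w)=\frac1n\sum_{i\in I}\varphi(\ip w{x_i})-\frac{\lambda\sigma^2}2\|w\|_I^2.\]
The objective rewards variance and penalizes projections near or beyond $\pm1$. The estimator has three steps.
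\begin{enumerate}
\item Call $w_0$ a \emph{pilot} if $\|w_0\|_I=1$ and $\max_{i\in I}|\ip{w_0}{x_i}|\le1/(1-\eta)$.
\item Let $\mathcal W_I$ be the set of all vectors that minimize $\Psi_I$ over $\{w:\|w-w_0\|_I\le4\theta\}$ for some pilot $w_0$.
\item If $\mathcal W_I=\{\pm w_1,\dots,\pm w_d\}$ for a basis $w_1,\dots,w_d$, set $\Sigma_I(x)=\sigma^2\big(\sum_jw_jw_j^\top\big)^{-1}$. Otherwise leave it undefined.
\end{enumerate}
This map is semialgebraic, and hence measurable. If $x_i=Az_i$, then $\mathcal W_I(x)=A^{-\top}\mathcal W_I(z)$, so $\Sigma_I(x)=A\Sigma_I(z)A^\top$. It is therefore enough to analyze $A=\Id$. We view the sample $z$ as an $n\times d$ matrix with rows $z_i\in(-1,1)^d$.

\subsection{Good samples}

Let $B_j$ be the closed ball of radius $c_0h$ around $e_j$. Let $w_j^I$ be the minimizer of $\Psi_I$ on $B_j$ if it is unique, and $e_j$ otherwise. Let $W^I$ be the matrix with rows $w_j^I$. Finally, let $N_j=\{i:|z_{ij}|\ge1-2h\}$ index the samples near the $j$th pair of faces.

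\begin{lemma}\label{lem:good}
With probability at least $0.99$, the sample is \emph{good}, meaning that the following hold for all large $I$ and all $j$.
\begin{enumerate}[label=(G\arabic*)]
\item $(1-\eta)\|w\|\le\|w\|_I\le(1+\eta)\|w\|$ for all $w$.
\item Every unit vector $u$ with $\max_{i\in I}|\ip u{z_i}|\le\frac{1+\eta}{1-\eta}$ is within distance $\theta$ of one of $\pm e_1,\dots,\pm e_d$.
\item $\frac1n\sum_{i\in I\cap N_j}\one\{|\ip w{z_i}|>1-h\}\ip v{z_i}^2\ge c_1p$ for all $w\in B_j$ and all unit vectors $v$.
\item $\|\nabla\Psi_I(e_j)\|\le Chp/\sqrt{C_0L}$.
\item Each $i$ lies in at most $C(pd+L)$ of the sets $N_1,\dots,N_d$. For a constant $C_1$, we have $|N_j|\le C_1pn$, and every set of at most $2C_1pn$ rows of $z$ has spectral norm at most $C\sqrt{pn\log n}$.
\item $|\ip{w_j^I-e_j}{z_i}|\le4\sqrt L\,\|w_j^I-e_j\|$ for all $i\notin I$.
\end{enumerate}
\end{lemma}

\begin{proof}
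There are at most $e^{3L}$ triples $(I,i,j)$, and $L\ge40$. So it suffices for each individual event to fail with probability at most $2e^{-8L}$.

(G1) follows from Fact~\ref{fact:conc}(a), since $n\ge C_0dL^2$. By Fact~\ref{fact:conc}(b), every halfspace of probability at least $\eta'$ contains more than $m$ samples. With Lemma~\ref{lem:axes}, this gives (G2).

For (G3), draw $y\sim\mathcal B_b$, and condition on a value of $y_j$ with $|y_j|\ge1-h/2$. Such values have total probability at least $cp$. Conditionally, $\ip vy$ has second moment at least $\sigma^2/4$ and fourth moment at most $C$. By the Paley--Zygmund inequality, $|\ip vy|\ge\sigma/4$ with probability at least some constant $c_2\in(0,1]$. Set $c_0=\sqrt{c_2/8}$. The conditional second moment of $\ip{w-e_j}y$ is at most $c_0^2h^2$, so $|\ip{w-e_j}y|\ge h/2$ with probability at most $c_2/2$. Hence each of the sets
\[\{y:|y_j|\ge1-h/2,\ |\ip wy|>1-h,\ |\ip vy|\ge\sigma/4\}\]
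has probability at least $cp$. These sets form a class of VC dimension $O(d)$. By Fact~\ref{fact:conc}(b), for large $C_0$ each of them contains at least $cpn/2$ samples, of which at least $cpn/4$ have index in $I$. This gives (G3), with $c_1$ depending only on $b$.

For (G4), write $\nabla\Psi_I(e_j)=\frac1n\sum_{i\in I}(\varphi'(z_{ij})-\lambda z_{ij})z_i$. Each summand is centered: in coordinate $j$ by the choice of $\lambda$, and in the other coordinates by independence. It has norm at most $Ch\sqrt d$ and second moment at most $Ch^2pd$. Fact~\ref{fact:conc}(c) bounds the gradient by $Ch\sqrt{pdL/n}=Chp/\sqrt{C_0L}$.

The two counting statements in (G5) are Chernoff bounds, since $\PP(i\in N_j)\le Cp$. The spectral bound follows from Fact~\ref{fact:conc}(a) with $t=Cpn\log n$ and a union bound over sets of rows. Finally, $w_j^I$ is independent of $z_i$ for $i\notin I$, so (G6) is Hoeffding's inequality.
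\end{proof}

\subsection{Identification and stability}

By (G3), the first term of $\Psi_I$ is $c_1p$-strongly convex on $B_j$. By (G1), the Hessian of the second term has norm at most $2hp$. Since $h$ is small, on a good sample
\begin{equation}\label{eq:convex}
\Psi_I\text{ is }(c_1p/2)\text{-strongly convex on }B_j.
\end{equation}
This remains true if the sum of the $\varphi$ terms is restricted to any index set containing $I\cap N_j$. By \eqref{eq:convex} and (G4), for large $C_0$,
\begin{equation}\label{eq:row}
\|w_j^I-e_j\|\le\frac{Ch}{\sqrt{C_0L}}\le\frac{c_0h}{8\sqrt L}.
\end{equation}
So $w_j^I$ is interior to $B_j$, and $\nabla\Psi_I(w_j^I)=0$. We first check that the estimator finds these vectors, although it does not know the axes.

\begin{lemma}\label{lem:identify}
On a good sample, $\mathcal W_I=\{\pm w_1^I,\dots,\pm w_d^I\}$ for every large $I$.
\end{lemma}

\begin{proof}
Write $\Psi_I(e_j+y)-\Psi_I(e_j)=H(y)-\frac{\lambda\sigma^2}2\|y\|_I^2$. The function $H$ is convex, and it is $c_1p$-strongly convex for $\|y\|\le c_0h$. Also $H(0)=0$, and $\|\nabla H(0)\|\le c_0c_1hp/4$ by (G4). Hence $H(y)\ge(c_0c_1hp/4)\|y\|$ when $\|y\|=c_0h$. By convexity, the same holds for all larger $\|y\|$. The subtracted term is at most $hp\|y\|^2$, and $7\theta<c_0c_1/4$. So $\Psi_I(e_j+y)>\Psi_I(e_j)$ for $c_0h\le\|y\|\le7\theta$. Thus $w_j^I$ is the unique minimizer of $\Psi_I$ within distance $7\theta$ of $e_j$. Since $\Psi_I$ is even, the same holds for $-w_j^I$ and $-e_j$.

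By (G1), each vector $\pm e_j/\|e_j\|_I$ is a pilot. Conversely, (G1) and (G2) show that every pilot $w_0$ is within distance $2\theta$ of some $\pm e_j$. Its search region then contains the ball of radius $\theta\ge c_0h$ around that point, and lies in the ball of radius $7\theta$. So its unique minimizer is the corresponding $\pm w_j^I$.
\end{proof}

\begin{lemma}\label{lem:stable}
On a good sample, $\|W^I-W^{[n]}\|_F\le C\omega/\sqrt d$ for every large $I$. Moreover,
\begin{equation}\label{eq:insample}
|\ip{w_j^{[n]}-e_j}{z_i}|\le h\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be large, let $i\notin I$, and put $I'=I\cup\{i\}$ and $t=\ip{w_j^I}{z_i}$. By (G6) and \eqref{eq:row}, $|t-z_{ij}|\le h/2$. Hence $|\varphi'(t)|\le2h\,\one\{i\in N_j\}$. Since $\nabla\Psi_{I'}(w_j^I)=(\varphi'(t)-\lambda t)z_i/n$, strong convexity gives
\begin{equation}\label{eq:loo}
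\|w_j^{I'}-w_j^I\|\le\frac{Ch\sqrt d}{pn}\big(\one\{i\in N_j\}+p\big).
\end{equation}
We sum the squares over $j$, and use (G5) and \eqref{eq:omega}:
\[\|W^{I'}-W^I\|_F\le C\sqrt{\frac d{pn}}\cdot h\sqrt{\frac{pd+L}{pn}}\le\frac{C\omega}{L\sqrt d}.\]
At most $m\le L$ such steps lead from $I$ to $[n]$, which proves the first claim. For the second, take $I=[n]\setminus\{i\}$. By \eqref{eq:loo}, $|\ip{w_j^{[n]}-w_j^I}{z_i}|\le Chd/(pn)\le h/2$ for large $C_0$. Together with $|t-z_{ij}|\le h/2$, this gives \eqref{eq:insample}.
\end{proof}

\subsection{Spectral accuracy}

\begin{lemma}\label{lem:spectral}
With probability at least $0.98$, the sample is good and $\|W^{[n]}-\Id\|_{op}\le C\omega\log n$.
\end{lemma}

\begin{proof}
Write $z_{ij}=\psi(g_{ij})$, where $g$ is a standard Gaussian matrix and $\psi$ is the increasing odd map that sends the standard Gaussian to the law of $V$. For $t\ge0$ and $s=1-\psi(t)$, the Gaussian tail at $t$ is of order $s^b$. So the Gaussian density at $t$ is at most $Cs^b\sqrt{\log(e/s)}$, while the density of $V$ at $1-s$ is of order $s^{b-1}$. Hence $\psi'(t)\le Cs\sqrt{\log(e/s)}$. In particular, $\psi$ is $C$-Lipschitz. Since $\varphi'$ is $1$-Lipschitz and vanishes on $[-1+h,1-h]$, we also get
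\begin{equation}\label{eq:lip}
t\mapsto\varphi'(\psi(t)+a)\text{ is }Ch\sqrt{\log n}\text{-Lipschitz whenever }|a|\le h.
\end{equation}

\emph{Comparing two good samples.} Let $g,g'$ give good samples $z,z'$. Fix $j$, and let $w,w'$ be the corresponding vectors $w_j^{[n]}$. Put $N=N_j(z)\cup N_j(z')$, and let a subscript $N$ denote restriction to these rows. For $y\in\{z,z'\}$, define
\[\tilde\Psi_y(v)=\frac1n\sum_{i\in N}\varphi(\ip v{y_i})-\frac\lambda{2n}\|yv\|^2.\]
By \eqref{eq:insample}, the omitted terms have zero gradient at the respective minimizers. So $\nabla\tilde\Psi_z(w)=\nabla\tilde\Psi_{z'}(w')=0$. By the remark after \eqref{eq:convex}, $\tilde\Psi_{z'}$ is $(c_1p/2)$-strongly convex on $B_j$. For $i\in N$, put $a_i=\varphi'(\ip w{z_i})$ and $a_i'=\varphi'(\ip w{z_i'})$. Then
\begin{align*}
\frac{c_1pn}2\|w-w'\|&\le n\big\|\nabla\tilde\Psi_{z'}(w)-\nabla\tilde\Psi_z(w)\big\|\\
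&\le\|z_N'-z_N\|_F\|a\|+\|z_N'\|_{op}\|a'-a\|+\lambda\big\|(z'^\top z'-z^\top z)w\big\|.
\end{align*}
By \eqref{eq:insample} and (G5), $\|a\|\le Ch\sqrt{pn}$ and $\|z_N'\|_{op}\le C\sqrt{pn\log n}$. To compare $a_i$ with $a_i'$, write $\ip w{z_i}=z_{ij}+\ip{w-e_j}{z_i}$ and change the two summands in turn. The first change is controlled by \eqref{eq:lip} and \eqref{eq:insample}, and the second by $\|w-e_j\|\le h$. This gives $|a_i'-a_i|\le Ch\sqrt{\log n}\,\|g_i'-g_i\|$. By (G1), the last term in the display is at most $Chp\sqrt n\,\|g'-g\|_F$. Altogether,
\[\|w-w'\|\le\frac{Ch\log n}{\sqrt{pn}}\|g_N'-g_N\|_F+\frac{Ch}{\sqrt n}\|g'-g\|_F.\]
By (G5), each row belongs to $N$ for at most $C(pd+L)$ values of $j$. We sum the squares over $j$ and use \eqref{eq:omega}. This shows that, on the good set, the map $g\mapsto W^{[n]}$ is Lipschitz for the Frobenius norms, with constant
\[\kappa=C\omega\log n/\sqrt d.\]

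\emph{Concentration.} By Kirszbraun's theorem, this map has a $\kappa$-Lipschitz extension $F_0$ to all of $\R^{n\times d}$. For every diagonal sign matrix $J$, the good set is invariant under $g\mapsto gJ$, and $W^{[n]}(gJ)=JW^{[n]}(g)J$. So the average $F(g)$ of $JF_0(gJ)J$ over all $J$ is another $\kappa$-Lipschitz extension, and $\E F$ is diagonal.

For fixed unit vectors $u,v$, Gaussian concentration gives $\PP(|u^\top(F-\E F)v|>t)\le2e^{-t^2/(2\kappa^2)}$. A union bound over two $1/4$-nets of size at most $9^d$ gives $\|F-\E F\|_{op}\le C\kappa\sqrt d$ with probability at least $0.99$. If the sample is also good, then $F=W^{[n]}$, whose diagonal entries are within $h$ of $1$. As $\E F$ is diagonal, this forces $\|\E F-\Id\|_{op}\le h+C\kappa\sqrt d$. Hence $\|W^{[n]}-\Id\|_{op}\le h+2C\kappa\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:wrap} to the estimators $\Sigma_I$. The resulting algorithm is $(1,\delta)$-DP on all inputs. For accuracy, let $x_i=Az_i$, and assume the event of Lemma~\ref{lem:spectral}. By Lemma~\ref{lem:stable} and \eqref{eq:n}, we have $\|W^I-\Id\|_{op}\le\alpha/20$ for all large $I$, provided $c_*$ is small. By Lemma~\ref{lem:identify},
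\[\Sigma_I(x)=\sigma^2A\big((W^I)^\top W^I\big)^{-1}A^\top.\]
These matrices lie between $(1-\alpha/4)\Sigma$ and $(1+\alpha/4)\Sigma$. By Lemma~\ref{lem:stable} and \eqref{eq:n}, their pairwise distances are at most $C\omega/\sqrt d\le\Delta$. So with probability at least $0.96$, the output lies between $(1-\alpha)\Sigma$ and $(1+\alpha)\Sigma$.

Finally, $\omega\le C(C_0dL^2/n)^{1/b}(1+d/\sqrt n)$. So \eqref{eq:n} holds for some $n$ within a factor $C\log^C(d/(\alpha\delta))$ of $d/\alpha^b+d(\sqrt d/\alpha)^{2b/(b+2)}$.
\end{proof}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
By independence and the chain rule, $\MI(Z;Y)\le\sum_i\MI(Z_i;Y\mid Z_{-i})$. Fix $i$, and write $p=p_Z$ and $q=p_{Z^{(i)}}$. The density $(q+\delta)/(1+\delta)$ does not depend on $Z_i$, so it is a valid reference in the variational upper bound for mutual information. Hence
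\[\MI(Z_i;Y\mid Z_{-i})\le\delta+\E\int p\log\frac{p+\delta}{q+\delta}\,d\nu=\delta+\E\int(p-q)_+\log\frac{p+\delta}{q+\delta}\,d\nu,\]
where the equality holds because $(p,q)$ is exchangeable. Where $q<p\le e^{2\eps}q$, the last integrand is at most $4\eps^2p$. Where $p>e^{2\eps}q$, we have $p-q\le2(p-e^\eps q)$, and the logarithm is at most $\log(1+\Lambda/\delta)$. Integrating these two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:axes}]
By symmetry, assume $u_1\ge u_2\ge\dots\ge0$. Then $u_1\le1-\beta$, where $\beta=\theta^2/2$. Let $k$ be a large integer depending only on $b$ and $\theta$, and pad $u$ with zeros if $d<k$.

First suppose that $\sum_{j\le k}u_j\ge1+\beta/2$. With probability at least $\frac12\PP(Z_1\ge1-\beta/8)^k$, the first $k$ coordinates of $Z$ are all at least $1-\beta/8$ and $\sum_{j>k}u_jZ_j\ge0$. In that case $\ip uZ>1+\beta/4$.

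Otherwise, $\sum_{j\le k}u_j^2\le(1-\beta)(1+\beta/2)\le1-\beta/2$. So the remaining coordinates of $u$ have squared norm at least $\beta/2$, and each is at most $2/k$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem,
\[\PP\Big(\sum_{j>k}u_jZ_j>2\Big)\ge1-\Phi\Big(\frac2{\sigma\sqrt{\beta/2}}\Big)-\frac C{k\sqrt\beta},\]
which is a positive constant for large $k$. Independently, $\sum_{j\le k}u_jZ_j\ge0$ with probability at least $1/2$. Both cases give the claim for a small enough $\eta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
Call $I\subset[n]$ \emph{stable} for $x$ if the matrices $\Sigma_{I'}(x)$, over all large $I'\subset I$, are defined and pairwise within distance $\Delta$. A set that is not large is vacuously stable. Let $I(x)$ be the lexicographically first stable set of maximum size, and put $s(x)=n-|I(x)|$.

The algorithm adds Laplace noise of scale $2$ to $s(x)$. If the result exceeds $m/4$, or if $I(x)$ is not large, it outputs the zero matrix. Otherwise it draws $k=\lceil Cd/\alpha^2\rceil$ independent samples from $\mathcal N(0,\Sigma_{I(x)}(x))$, and outputs their empirical second moment matrix.

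\emph{Accuracy.} Under the hypothesis of the lemma, $I(x)=[n]$. The test fails with probability $\frac12e^{-m/8}<0.01$, and Fact~\ref{fact:conc}(a) gives the stated accuracy.

\emph{Privacy.} Let $x,x'$ differ in record $i$. If $I$ is stable for one of them, then $I\setminus\{i\}$ is stable for the other. So $|s(x)-s(x')|\le1$, and the test is $(1/2,0)$-DP. If $s(x)+s(x')\ge m$, both scores are at least $(m-1)/2$. Each input then passes the test with probability at most $\delta$, and the privacy inequality holds.

Otherwise, the set $(I(x)\cap I(x'))\setminus\{i\}$ is large, and its estimate is the same for $x$ and $x'$. So the two sampling covariances are within distance $2\Delta$. Let $e^{\mu_1},\dots,e^{\mu_d}$ be the eigenvalues of the first relative to the second, so that $\|\mu\|\le2\Delta$. Under the first distribution, the log-likelihood ratio of the $k$ draws has the law of
\[\frac12\sum_{t\le k}\sum_{j\le d}\big((e^{\mu_j}-1)g_{tj}^2-\mu_j\big),\]
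where the $g_{tj}$ are independent standard Gaussians. Its mean is at most $Ck\Delta^2$. By Bernstein's inequality, with probability at least $1-\delta$ it exceeds its mean by at most $C\Delta(\sqrt{k\log(1/\delta)}+\log(1/\delta))$. The total is at most $1/2$ if the constant in $\Delta$ is small. The same holds with $x$ and $x'$ exchanged. So the sampling step is $(1/2,\delta)$-indistinguishable on these inputs, and composing it with the test gives $(1,\delta)$-DP.
\end{proof}

\end{document}
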